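# Memoryless Strategies over the Reals

Claude

*Autonomous unpublished manuscript*

### Existence of Near-Optimal Determinizations of Piecewise Analytic Probabilistic Programs

**Abstract.** We study imperative programs with real-valued variables, continuous sampling, and nondeterministic choice. The question is whether the nondeterminism can be resolved by *guards*, that is, without memory or extra randomization, so that an expected outcome is nearly maximal for *every* input. For countable state spaces this is Ornstein's theorem. For general Borel state spaces it is false.

We prove that it holds for all programs with piecewise real-analytic assignments and Borel guards, probabilities, and nonnegative outcomes. On all inputs where the optimum is finite, a single determinization attains $1-\varepsilon$ times the optimum, and it is optimal wherever any strategy is. The new guards are arbitrary predicates, so sampling is evaluated pessimistically, by the lower integral. Under the continuum hypothesis they can be chosen so that all integrals are ordinary Lebesgue integrals. The proof shows that every tuple of reals has a least *non-random core*, and that along a run this core almost surely changes a bounded number of times.

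Two small programs delimit the result: the guards cannot always be Borel, and the theorem fails for $C^\infty$ assignments.

## 1 Introduction

*Nondeterministic probabilistic programs* describe an agent who takes decisions in a random environment. Batz, Biskup, Katoen, and Winkler [2024] represent the agent's strategy as a program too. They strengthen the guards of the nondeterministic choices until only one branch is ever enabled. The result is called a *determinization*, and it encodes a memoryless deterministic (MD) strategy.

For maximization, this approach rests on a theorem of Ornstein [1969]. In a *countable* Markov decision process (MDP) with nonnegative rewards and finite values, one MD strategy is nearly optimal from all states at once. Batz et al. restrict their variables to countable domains for exactly this reason. Most models in control and planning, however, have real-valued states and continuous noise. We therefore ask:

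> *Given a nondeterministic probabilistic program over the real numbers, is there a determinization that is nearly optimal for every input?*

***What Changes over the Reals.*** Consider the following loop on the unit square. The agent wants it to terminate. In each round, they either redraw the gain $x$ at some risk or apply a nonlinear update to $y$.

```
while y < 9/10 → {
    if true → { {diverge} [y/10] {x :≈ unif} }
    □  true → { y := 4·x·y·(1−y) }
}
```

The first branch yields a distribution on a horizontal segment, and the second yields a point mass. Such singular laws are the normal case for programs, because an assignment changes only one variable.

Classical theory offers two extensions of Ornstein's theorem. One covers only *almost all* inputs with respect to a fixed measure [Frid 1970; Sudderth 1969]. The other needs all transition laws to have densities with respect to one measure [Dubins and Sudderth 1979; Schäl and Sudderth 1987], which already fails for our loop. Some assumption is necessary: Blackwell and Ramakrishnan [1988] gave a Borel counterexample with three actions, each having at most two successors.

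We show that the *arithmetic* of the program is a sufficient assumption.

***Contributions.***

- **Ornstein's theorem for real-valued programs.** Programs with piecewise analytic assignments and otherwise Borel data have determinizations that are nearly optimal on all inputs of finite value. On those inputs they are also optimal whenever some strategy is (Theorem 3.1). The underlying MDP result allows states that are tuples of reals of unbounded length (Theorem 3.2). It needs no density, continuity, compactness, or termination assumption.
- **A structure theorem for computing with random reals.** Each tuple has a least subfield over which it is random, in the sense of Section 4 (Theorem 4.6). Along a run from an input of $d$ reals, this subfield almost surely changes at most $d$ times (Lemma 5.3).
- **Nondeterministic choice of real numbers.** The near-optimality result extends to continuum many actions when all program data are countable unions of o-minimal pieces (Theorem 5.5).
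- **Two limits.** One piecewise analytic program has no near-optimal determinization with Borel guards (Theorem 6.1). One program with $C^\infty$ assignments has none at all (Theorem 6.2).

***Limitations and Assumptions.*** Our main result is an existence theorem that uses the axiom of choice. It does not give an algorithm, and Theorem 6.1 rules out even a Borel construction.

As in Batz et al. [2024], the guards of a determinization are arbitrary predicates. For programs that only flip coins, this raises no semantic issue. For continuous sampling we use the lower integral, so our guarantee holds under *every* monotone extension of the Lebesgue integral. Under the continuum hypothesis (CH), no extension is needed. We do not know whether CH can be dropped from this last statement. Everything else is proved in ZFC.

Finiteness of the optimum is needed already in the countable case [Ornstein 1969]. We treat only maximization, since for minimization over finitely many actions a greedy strategy is optimal [Strauch 1966].

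***Paper Structure.*** Section 2 defines programs and their semantics. Section 3 states the main theorem and explains the idea. Section 4 develops cores, and Section 5 constructs the determinizations. Section 6 presents the two counterexamples. Related work follows in Section 7, and Section 8 concludes.

## 2 Nondeterministic Probabilistic Programs over the Reals

### 2.1 Arithmetic

Let $S=\bigsqcup_{n\ge0}\mathbb R^n$ be the set of finite *tuples* of reals. We write $bt$ for concatenation and $\lambda$ for Lebesgue measure.

Fix an o-minimal expansion of the real field in a countable language. *Definable* means definable in this structure without parameters, and *$b$-definable* allows the tuple $b$ as parameters. The *closure* of $b$ is the countable field
$$\operatorname{cl}(b)=\{g(b)\mid g\colon\mathbb R^{|b|}\to\mathbb R\text{ definable}\}.$$
We write $t\subseteq\operatorname{cl}(b)$ if all coordinates of $t$ lie in $\operatorname{cl}(b)$. A map $F$ between tuples is **tame** if $F(s)\subseteq\operatorname{cl}(s)$ for all $s$.

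**Example 2.1.** For the real field itself, $\operatorname{cl}(b)$ consists of the reals algebraic over $\mathbb Q(b)$.

Call $E\colon\mathbb R^d\to\mathbb R$ *piecewise analytic* if $\mathbb R^d$ is a countable union of Borel sets, on each of which $E$ agrees with a function that is real-analytic on an open superset. Polynomials, division, roots, rounding, $\exp$, $\log$, $\sin$, and the Gaussian quantile function are piecewise analytic, with value $0$ where undefined.

Given countably many such $E$, add to the real field the restrictions of the analytic functions involved to all closed rational boxes in their domains. This structure is o-minimal [Denef and van den Dries 1988], and every $E$ is tame in it. △

A tuple $y$ is *independent over* $b$ if no coordinate lies in the closure of $b$ and the other coordinates. A *basis* of $t$ over $b$ is a maximal subtuple that is independent over $b$. We use three standard facts [Pillay 1988; van den Dries 1998].

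- **(D1)** The closure is a pregeometry. All bases of $t$ over $b$ have the same length $\dim(t/b)$, which can only drop as $\operatorname{cl}(b)$ grows. We have $\dim(tw/b)=\dim(t/b)+\dim(w/bt)$, and hence the *symmetry law*
$$\dim(t/b)=\dim(t/bw)\quad\text{iff}\quad\dim(w/b)=\dim(w/bt).$$
Every closed subset of $\operatorname{cl}(b)$ has the form $\operatorname{cl}(e)$, with $\dim(e)<\dim(b)$ if the subset is proper. Here $\dim(b)$ is the dimension over the empty tuple.
- **(D2)** Almost every $y\in\mathbb R^k$ is independent over $b$. If $y$ is independent over $b$, then every $b$-definable set containing $y$ is a neighborhood of $y$, and every $b$-definable function is $C^1$ near $y$.
- **(D3)** Every nonempty set $Z$ definable with parameters has a distinguished element that depends only on $Z$. This element lies in $\operatorname{cl}(b)$ whenever $Z$ is $b$-definable.

### 2.2 Syntax and Weakest Preexpectations

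A program has finitely many real variables. Its *states* are vectors $\sigma\in\mathbb R^d$, and *expectations* are arbitrary functions $f\colon\mathbb R^d\to[0,\infty]$.

For any $h\colon[0,1]\to[0,\infty]$, the *lower integral* $\int_*h$ is the supremum of $\int g\,d\lambda$ over measurable $0\le g\le h$. It is monotone and positively homogeneous, and it ignores null sets. It also satisfies $\int_*(h+g)=\int_*h+\int g$ for integrable $g\ge0$.

The table lists the statements and their angelic weakest preexpectations [McIver and Morgan 2005]. In a guarded choice, $\varphi_1\lor\varphi_2$ must hold in every state.

| $C$ | $\mathsf{awp}[\![C]\!](f)$ |
|---|---|
| $\mathtt{skip}$ | $f$ |
| $x:=E$ | $f[x\mapsto E]$ |
| $x:\approx\mathtt{unif}$ | $\int_* f[x\mapsto u]\,du$ |
| $C_1;C_2$ | $\mathsf{awp}[\![C_1]\!](\mathsf{awp}[\![C_2]\!](f))$ |
| $\mathtt{if}\ \varphi_1\to\{C_1\}\ \square\ \varphi_2\to\{C_2\}$ | $\max_{i}\,[\varphi_i]\cdot\mathsf{awp}[\![C_i]\!](f)$ |
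| $\{C_1\}\,[p]\,\{C_2\}$ | $p\cdot\mathsf{awp}[\![C_1]\!](f)+(1-p)\cdot\mathsf{awp}[\![C_2]\!](f)$ |
| $\mathtt{while}\ \varphi\to\{C_1\}$ | $\operatorname{lfp} g.\ [\neg\varphi]\cdot f+[\varphi]\cdot\mathsf{awp}[\![C_1]\!](g)$ |

A program is **tame** if its guards, probability expressions, and assigned expressions are Borel, and the assigned expressions are tame.

A **determinization** $C'$ of $C$ replaces the guards of each guarded choice by predicates $\varphi_i'$ implying $\varphi_i$, exactly one of which holds in each state. For such programs we write $\mathsf{wp}$ instead of $\mathsf{awp}$.

### 2.3 Markov Decision Process Semantics

We abbreviate *universally measurable* to *u.m.* This class contains the Borel functions and the indicators of analytic sets. It is closed under composition, countable limits, and integration over one argument [Bertsekas and Shreve 1978, Ch. 7].

**Definition 2.2.** A *tame MDP* has state space $S$ and a countable set $A$ of actions, enumerated once and for all. Each action $a$ has a u.m. reward $r_a\colon S\to[0,\infty]$ and a u.m. update $T_a\colon S\times[0,1]\to S$ with
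$$T_a(s,u)\subseteq\operatorname{cl}(su).$$
The next state is $T_a(s,u)$ for a fresh uniform sample $u$. The MDP is *Borel* if all $r_a$ and $T_a$ are. △

For any $h\colon S\to[0,\infty]$ and any MD strategy $\pi\colon S\to A$, let
$$P_ah(s)=\int_*h(T_a(s,u))\,du,\qquad \Phi h=\sup_a\,(r_a+P_ah),\qquad \Phi_\pi h(s)=(r_{\pi(s)}+P_{\pi(s)}h)(s).$$
The *value* is $V=\operatorname{lfp}\Phi$, and the value of $\pi$ is $V^\pi=\operatorname{lfp}\Phi_\pi\le V$. We often use *Park induction*: $\Phi h\le h$ implies $V\le h$, and likewise for $\Phi_\pi$.

By monotone convergence, $V=\sup_n\Phi^n0$. Thus $V$ is u.m., and it is Borel if the MDP is. In the Borel case, $V(s)$ is the supremum of the expected total rewards of all measurable, randomized, history-dependent strategies [Blackwell 1967]. Such a strategy is *optimal from* $s$ if it attains $V(s)$.

**Definition 2.3.** A function $h$ on $S$ is *sample-measurable* if $h\circ F$ is Lebesgue measurable for every $s\in S$ and every Lebesgue measurable $F\colon[0,1]^n\to S$ such that $F(u)\subseteq\operatorname{cl}(su)$ for all $u$. △

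This class contains the u.m. functions. It is closed under countable limits and, by Tonelli's theorem, under each $P_a$. So if $\pi$ is sample-measurable, all integrands in $\Phi_\pi^n0$ are measurable, and $V^\pi=\sup_n\Phi^n_\pi0$ is the ordinary expected total reward.

A tame program $C$ with a Borel postexpectation $f$ yields a Borel tame MDP in the usual way:

- Configurations are tuples $\ell\sigma$, where the integer $\ell$ is a program location.
- At a guarded choice, the first action selects the first branch and all other actions select the second. A disabled branch is replaced by the enabled one.
- A probabilistic choice goes left if $u<p(\sigma)$, and a sampling statement stores $u$.
- The exit location pays $f(\sigma)$ and moves to a sink. All tuples that are not configurations are sinks without reward.

Each $\pi$ defines a determinization $C_\pi$, whose guards select the branch that $\pi$ selects. For the entry location $\ell_0$,
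$$\mathsf{awp}[\![C]\!](f)(\sigma)=V(\ell_0\sigma)\qquad\text{and}\qquad\mathsf{wp}[\![C_\pi]\!](f)(\sigma)=V^\pi(\ell_0\sigma).\tag{1}$$
In each identity, both sides are the least solution of one monotone system of equations, with one equation per location. The left side solves it loop by loop and the right side simultaneously. The two agree by Bekić's lemma.

## 3 A Bird's Eye View: From Almost Every Input to Every Input

### 3.1 Main Result

**Theorem 3.1.** *Let $C$ be a tame program, $f$ a Borel postexpectation, and $0<\varepsilon<1$. There is a determinization $C'$ of $C$ such that, for every state $\sigma$ with $\mathsf{awp}[\![C]\!](f)(\sigma)<\infty$:*

1. $\mathsf{wp}[\![C']\!](f)(\sigma)\ \ge\ (1-\varepsilon)\cdot\mathsf{awp}[\![C]\!](f)(\sigma)$;
2. $\mathsf{wp}[\![C']\!](f)(\sigma)=\mathsf{awp}[\![C]\!](f)(\sigma)$ *if some strategy is optimal from $\sigma$.*

*Under CH, the guards of $C'$ can be chosen sample-measurable.*

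For instance, take $f=1$. Then one determinization satisfies $\mathsf{wp}[\![C']\!](1)=1$ on all inputs from which $C$ can be steered to terminate almost surely.

By (1), Theorem 3.1 follows from its counterpart for MDPs.

**Theorem 3.2.** *For every Borel tame MDP and $0<\varepsilon<1$, there is an MD strategy $\pi$ such that, for every $s$ with $V(s)<\infty$:*

1. $V^\pi(s)\ge(1-\varepsilon)V(s)$;
2. $V^\pi(s)=V(s)$ *if some strategy is optimal from $s$.*

*Under CH, $\pi$ can be chosen sample-measurable.*

States may have any finite length. Theorem 3.2 therefore also covers lists of reals and recursion, provided that the strategy may inspect the whole configuration.

The rest of this section is informal.

### 3.2 First Step: Programs That Only Flip Coins

Without continuous sampling, the closure of the current state can only shrink. The states with a given closure form a countable set, so Ornstein's theorem applies to each such set separately.

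A run that leaves one of these sets switches to an unrelated strategy, and each switch may cost something. But each switch also lowers the dimension. If we use accuracy $\varepsilon2^{-n-1}$ in dimension $n$, the total loss is at most $\varepsilon$.

### 3.3 Second Step: Continuous Sampling

Sampling breaks this argument, since the dimension can now rise and fall forever.

**Example 3.3.** Let the input describe a line in the plane. Sample a point on it and erase the line. In general, no coordinate of the input can be recovered from the point, yet the law of the point is singular and depends on the input. Now sample a line through that point, sample a second point on the new line, and erase everything else. The second point has a density in the plane. The algebraic information about the input has disappeared in two steps. △

For each tuple $b$, classical methods give a strategy $\tau_b$ that is good at *almost every* state computable from $b$ by sampling. We call these states *typical over $b$*. Every state is typical over some $b$, for example over itself.

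A memoryless strategy must pick such a $b$ by looking only at the current state, and its pick must change only boundedly often along a run. We show that there is a canonical pick, the *core* of the state. It changes only when the run loses algebraic information about its input, and the input holds only finitely much of that.

## 4 Reasoning about Dimension and Randomness

### 4.1 Common Parameters

The first lemma is a standard consequence of the existence of canonical parameters. We include its short proof.

**Lemma 4.1.** *Let $\operatorname{cl}(e)=\operatorname{cl}(b)\cap\operatorname{cl}(c)$. If $\dim(t/b)=\dim(t/c)=\dim(t/bc)=k$, then $\dim(t/e)=k$.*

*Proof.* A basis $y$ of $t$ over $bc$ is also a basis over $b$ and over $c$. Hence $t=g(b,y)=h(c,y)$ for definable $g,h$. By (D2), $g(b,\cdot)=h(c,\cdot)$ on a rational box $U$ containing $y$. The set
$$\{b'\mid g(b',\cdot)=g(b,\cdot)\text{ on }U\}=\{b'\mid g(b',\cdot)=h(c,\cdot)\text{ on }U\}$$
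is nonempty, $b$-definable, and $c$-definable. By (D3) it has an element $b^*\subseteq\operatorname{cl}(e)$. Now $t=g(b^*,y)$ gives $\dim(t/e)\le k$. Conversely, $\dim(t/e)\ge\dim(t/b)=k$. ∎

### 4.2 Typical Tuples

For a set $B$ of pairs of tuples, let $B_b=\{y\mid(b,y)\in B\}$ and $B^+=\{b\mid\lambda(B_b)>0\}$. The one-point space $\mathbb R^0$ has measure one.

A *test family* is a countable family $\mathcal B$ of u.m. subsets of the spaces $\mathbb R^n$ with two properties:

- It contains the definable sets and the sets $\{(b,y)\mid y\text{ is independent over }b\}$.
- It is closed under finite Boolean operations, preimages under definable maps, and $B\mapsto B^+$ for every splitting of the coordinates.

Any countably many u.m. subsets of these spaces lie in some test family. Fix a test family for the rest of this section.

**Definition 4.2.** A tuple $y$ is *random over* $b$ if $\lambda(B_b)>0$ for every $B\in\mathcal B$ that contains $(b,y)$. △

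Part (R2) below is the analogue of van Lambalgen's theorem [1990].

**Lemma 4.3.**

- **(R1)** *Almost every $y$ is random over $b$. Any such $y$ is independent over $b$ and random over each $c\subseteq\operatorname{cl}(b)$.*
- **(R2)** *$yz$ is random over $b$ iff $y$ is random over $b$ and $z$ is random over $by$.*
- **(R3)** *If $y$ is random over $b$, and $z\subseteq\operatorname{cl}(by)$ is independent over $b$, then $z$ is random over $b$.*

*Proof.* The three claims of (R1) follow from the countability of $\mathcal B$, from (D2), and from closure under preimages, respectively.

For (R2), first let $y$ be random over $b$ and $z$ random over $by$. If $(b,y,z)\in B\in\mathcal B$, then $(b,y)\in B^+$. So $(B^+)_b$ has positive measure, and by Fubini's theorem so does $B_b$.

Conversely, let $yz$ be random over $b$. Testing with sets $B\times\mathbb R^{|z|}$ shows that $y$ is random over $b$. Suppose that $(b,y,z)\in B\in\mathcal B$ and $B_{by}$ is null. Then $B\setminus(B^+\times\mathbb R^{|z|})$ contains $(b,y,z)$, and its section at $b$ is null by Fubini's theorem. This is a contradiction.

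For (R3), extend $z$ to a maximal tuple in $\operatorname{cl}(by)$ that is independent over $b$. By (R2), it suffices to treat this extension. Then $|z|=|y|$, $z=g(b,y)$, and $y=h(b,z)$ for definable $g,h$.

Let $(b,z)\in B\in\mathcal B$, and put
$$Y=\{y'\mid g(b,y')\in B_b,\ \ g(b,y')\text{ is independent over }b,\ \ h(b,g(b,y'))=y'\}.$$
This is the section at $b$ of a set in $\mathcal B$, and it contains $y$. So $\lambda(Y)>0$. By (D2), $Y\subseteq h(b,B_b\cap U)$, where $U$ is the open set on which $h(b,\cdot)$ is $C^1$. A $C^1$ map between spaces of equal dimension sends null sets to null sets. Hence $B_b$ is not null. ∎

**Definition 4.4.** A tuple $t$ is *typical over* $b$, written $b\leadsto t$, if $t\subseteq\operatorname{cl}(by)$ for some $y$ random over $b$. △

By (R3), $b\leadsto t$ implies that every tuple in $\operatorname{cl}(bt)$ that is independent over $b$ is random over $b$. Thus $b\leadsto t$ holds iff some basis of $t$ over $b$ is random over $b$, iff every such basis is. In particular, the relation $\leadsto$ is u.m. and depends only on $\operatorname{cl}(b)$ and $\operatorname{cl}(bt)$.

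**Lemma 4.5.**

- **(T1)** *If $b\leadsto t$ and $e\subseteq\operatorname{cl}(bt)$, then $b\leadsto e$ and $be\leadsto t$.*
- **(T2)** *If $b\leadsto e$ and $be\leadsto t$, then $b\leadsto t$.*
- **(T3)** *If $c\leadsto t$, $b\subseteq\operatorname{cl}(c)$, and $\dim(t/b)=\dim(t/c)$, then $b\leadsto t$.*
- **(T4)** *Let $b\leadsto w$, $(b,w)\in B\in\mathcal B$, and $b\subseteq\operatorname{cl}(c)$. Then some $w'\in B_b$ satisfies $c\leadsto w'$ and $\dim(w'/c)=\dim(w/b)$.*

*Proof.* For (T1) and (T2), let $y$ be a basis of $e$ over $b$, and $z$ a basis of $t$ over $be$. By (R2), $yz$ is random over $b$ iff $b\leadsto e$ and $be\leadsto t$. In (T1), $yz\subseteq\operatorname{cl}(bt)$ is independent over $b$, hence random over $b$. In (T2), we conclude from $t\subseteq\operatorname{cl}(byz)$.

In (T3), a basis of $t$ over $c$ is also a basis over $b$. It is random over $b$ by (R1).

For (T4), write $w=g(b,w_J)$, where the subtuple $w_J$ is a basis over $b$. The set
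$$\{y\mid g(b,y)\in B_b\text{ and }g(b,y)_J=y\}$$
is the section at $b$ of a set in $\mathcal B$, and it contains $w_J$. So it has positive measure and contains some $y$ random over $c$. Take $w'=g(b,y)$. ∎

### 4.3 Cores

**Theorem 4.6.** *For every tuple $t$, the family $\{\operatorname{cl}(b)\mid b\subseteq\operatorname{cl}(t),\ b\leadsto t\}$ has a least element, denoted $\operatorname{core}(t)$. Moreover, if $e\subseteq\operatorname{cl}(t)$ and $e\leadsto t$, then $\operatorname{core}(e)=\operatorname{core}(t)$.*

*Proof.* The family contains $\operatorname{cl}(t)$. We show that it is closed under intersections. A member of minimal dimension is then the least member.

Let $b_1,b_2\subseteq\operatorname{cl}(t)$ with $b_i\leadsto t$, and let $\operatorname{cl}(e)=\operatorname{cl}(b_1)\cap\operatorname{cl}(b_2)$. Suppose that a basis $y$ of $t$ over $e$ is not random over $e$. Then $y\in B_e$ for some $B\in\mathcal B$ with $B_e$ null. After shrinking $B$, all elements of $B_e$ are independent over $e$. Consequently,
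$$\text{no } w\in B_e\text{ satisfies }e\leadsto w.\tag{2}$$

Among the $w\in B_e$ with $t\leadsto w$, choose one for which $k=\dim(w/t)$ is maximal. There is at least one candidate, namely $y$.

Fix $i\in\{1,2\}$. By (T2), $b_i\leadsto w$. Since $e$ is a definable function of $b_i$, the set $B_e$ is also the section at $b_i$ of a set in $\mathcal B$. So (T4) yields $w'\in B_e$ with $t\leadsto w'$ and $\dim(w'/t)=\dim(w/b_i)$. By maximality, $\dim(w/b_i)\le k$. Hence
$$k=\dim(w/t)\le\dim(w/b_1b_2)\le\dim(w/b_i)\le k\qquad(i=1,2).$$
Lemma 4.1 gives $\dim(w/e)=k$. Then (T3) gives $e\leadsto w$, contradicting (2). So the family is closed under intersections.

For the second claim, let $e\subseteq\operatorname{cl}(t)$ with $e\leadsto t$. Let $b$ generate $\operatorname{core}(t)$ and $c$ generate $\operatorname{core}(e)$. Both lie in $\operatorname{cl}(e)$. By (T1), $b\leadsto e$, so $\operatorname{cl}(c)\subseteq\operatorname{cl}(b)$. By (T2), $c\leadsto t$, so $\operatorname{cl}(b)\subseteq\operatorname{cl}(c)$. ∎

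### 4.4 Runs Lose Information Finitely Often

The next lemma treats the steps that lose no information about the input. In such a step, the old and the new state are typical over a common part.

**Lemma 4.7.** *Let $u=u_0\dots u_{n-1}$ be random over $sc$. Let $s_0=s$ and $s_{i+1}\subseteq\operatorname{cl}(s_iu_i)$ for $i<n$, and put $d_i=\dim(s/s_i)$. Then*
$$0=d_0\le d_1\le\dots\le d_n\le\dim(s).$$
*If $d_i=d_{i+1}$, there is $e\subseteq\operatorname{cl}(s_i)\cap\operatorname{cl}(s_{i+1})$ with $ce\leadsto s_i$ and $ce\leadsto s_{i+1}$.*

*Proof.* The sample $u_i$ is independent over $su_0\dots u_{i-1}$, and hence over $ss_i$. By symmetry, $\dim(s/s_iu_i)=d_i$. Therefore
$$d_i=\dim(s/s_iu_i)\le\dim(s/s_is_{i+1})\le\min(d_i,d_{i+1}),$$
which proves the first claim.

Suppose $d_i=d_{i+1}$. Let $e$ generate $\operatorname{cl}(s_i)\cap\operatorname{cl}(s_{i+1})$, and let $t\in\{s_i,s_{i+1}\}$. Lemma 4.1 gives $\dim(s/e)=d_i=\dim(s/te)$. By symmetry,
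$$\dim(t/e)=\dim(t/se).$$
Since $u$ is independent over $sc$, we have $\dim(c/s)=\dim(c/su)$. As $et\subseteq\operatorname{cl}(su)$, it follows that $\dim(c/se)=\dim(c/set)$. By symmetry again,
$$\dim(t/se)=\dim(t/sce).$$
The two displayed equations give $\dim(t/e)=\dim(t/sce)$, and hence $\dim(t/ce)=\dim(t/sce)$.

Finally, $sc\leadsto t$ because $t\subseteq\operatorname{cl}(su)$. So $sce\leadsto t$ by (T1), and $ce\leadsto t$ by (T3). ∎

## 5 Determinizations from Cores

Fix a tame MDP. We may assume that **$V$ is finite everywhere**.

To see this, note that from a state of finite value, every action leads to a state of finite value almost surely. Turn all states of infinite value into sinks without reward. By Park induction, this leaves the finite values unchanged and does not increase any $V^\pi$. It also preserves tameness, Borel measurability, and optimal strategies from states of finite value.

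### 5.1 Strategies for Almost Every State

For a tuple $b$, consider the laws of $g(b,Y)$, where $g\colon\mathbb R^{|b|+k}\to\mathbb R^m$ is definable, $k,m\ge0$, and $Y$ is a standard Gaussian vector in $\mathbb R^k$. Let $\mu_b$ be a mixture of these countably many laws, with positive weights that depend only on $|b|$ and $g$.

**Lemma 5.1.** *For $0<\theta<1$ there is a u.m. map $(b,s)\mapsto\tau_b(s)\in A$ such that $(b,s)\mapsto V^{\tau_b}(s)$ is u.m. and, for every $b$,*
$$V^{\tau_b}\ge\theta V\qquad\mu_b\text{-almost everywhere.}$$

This is a parametrized form of the classical almost-everywhere theorem [Frid 1970; Sudderth 1969].

*Proof.* By Ornstein's construction. See Appendix A. ∎

### 5.2 Anchors and Ranks

A state $s$, a word $a_0\dots a_{n-1}$ of actions, and samples $u\in[0,1]^n$ determine a *run*, given by $s_0=s$ and $s_{i+1}=T_{a_i}(s_i,u_i)$.

**Definition 5.2.** Given a test family, an *anchor* is a map $\beta\colon S\to S$ with two properties:

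- **(A1)** $\beta(t)\leadsto t$ for all $t$.
- **(A2)** For every $s$, every action word, and almost every $u$, the run from $s$ has at most $\dim(s)$ *changes*, that is, indices $i$ with $\beta(s_i)\ne\beta(s_{i+1})$.

The *rank* $\rho(s)\le\dim(s)$ is the least $n$ such that, for every action word, almost every run from $s$ has at most $n$ changes. △

**Lemma 5.3.** *Every test family has an anchor: let $\beta(t)$ be a tuple that generates $\operatorname{core}(t)$ and depends only on $\operatorname{core}(t)$.*

*Moreover, let $\beta$ be any anchor, $s$ a state, and $a$ an action. For almost every $u$, the successor $t=T_a(s,u)$ satisfies*
$$\rho(t)<\rho(s)\qquad\text{or}\qquad\big(\rho(t)=\rho(s)\text{ and }\beta(t)=\beta(s)\big).\tag{3}$$

*Proof.* Generators can be selected by the axiom of choice, and (A1) holds by the definition of the core.

For (A2), almost every $u$ is random over $s$. Apply Lemma 4.7 with $c$ empty. If $d_i=d_{i+1}$, then Theorem 4.6 gives $\operatorname{core}(s_i)=\operatorname{core}(e)=\operatorname{core}(s_{i+1})$. There are at most $\dim(s)$ other indices.

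For (3), fix a word $w$. The sample vectors for which the run from $s$ under $aw$ has more than $\rho(s)$ changes form a null set. Almost all sections of a null set are null, and there are countably many words. So for almost every first sample,
$$\rho(t)+[\beta(t)\ne\beta(s)]\le\rho(s).$$
This argument does not need $\beta$ to be measurable. ∎

Under CH there is a second anchor with better measurability.

**Lemma 5.4.** *Assume CH. Every test family has an anchor $\beta$ with the following properties. For each $F$ as in Definition 2.3, the map $\beta\circ F$ takes countably many values outside a null set, each on a measurable set. The rank $\rho$ is sample-measurable.*

*Proof.* Enumerate $S$ as $(b_\alpha)_{\alpha<\omega_1}$, and let $\beta(t)$ be the first $b_\alpha$ with $b_\alpha\leadsto t$. It exists because $t\leadsto t$, and (A1) is clear.

Fix $s$, and let $I$ be the countable set of tuples enumerated no later than $s$. Almost every $u$ is random over $sc$ for all $c\in I$. For such $u$, every state of the run is typical over $s$, so its anchor lies in $I$.

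Suppose $d_i=d_{i+1}$, let $c\in I$, and take $e$ from Lemma 4.7. If $c\leadsto s_i$, then $c\leadsto e$ by (T1), and so $c\leadsto s_{i+1}$ by (T2). The converse holds in the same way. Hence $\beta(s_i)=\beta(s_{i+1})$, which proves (A2).

If $F(u)\subseteq\operatorname{cl}(su)$, then likewise $\beta(F(u))\in I$ for almost every $u$. Each value in $I$ is taken on a measurable set, because $\leadsto$ is u.m. and $I$ is countable.

Now fix an action word and consider the run from $F(u)$ with further samples $u'$. Each of its states, as a function of $(u,u')$, is again a map as in Definition 2.3. So the number of changes is measurable in $(u,u')$. By Fubini's theorem, $\rho\circ F$ is measurable. ∎

### 5.3 Near-Optimal Strategies

We prove part (1) of Theorem 3.2, with its CH clause, for all tame MDPs, whether or not they are Borel.

Choose $\theta_n\in(0,1)$ such that all products $\Theta_n=\theta_0\cdots\theta_n$ are at least $1-\varepsilon$. Put $\Theta_{-1}=1$. Let $\tau_{n,b}$ be the strategies that Lemma 5.1 gives for $\theta_n$. Take a test family that contains, for all $n$ and all tuple lengths, the set
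$$N_n=\{(b,t)\mid V^{\tau_{n,b}}(t)<\theta_nV(t)\}.$$
For definable $g$, the set $\{(b,y)\mid(b,g(b,y))\in N_n\}$ lies in the test family. All its sections are null, by the definition of $\mu_b$. Therefore
$$b\leadsto t\quad\text{implies}\quad V^{\tau_{n,b}}(t)\ge\theta_nV(t).\tag{4}$$

Take an anchor $\beta$ with rank $\rho$, and define
$$\boxed{\ \pi(t)=\tau_{\rho(t),\,\beta(t)}(t).\ }$$
Under CH, use the anchor of Lemma 5.4. Then $\pi$ is sample-measurable.

We show by induction on $n$ that $V^\pi\ge\Theta_nV$ on all states of rank $n$. Fix $b$, and let
$$X=\{t\mid\rho(t)=n,\ \beta(t)=b\},\qquad\tau=\tau_{n,b}.$$
The strategies $\pi$ and $\tau$ agree on $X$. Define
$$h=\begin{cases}\min(V^\tau,\ V^\pi/\Theta_{n-1})&\text{on }X,\\ V^\tau&\text{elsewhere.}\end{cases}$$
Since $h\le V^\tau$, we have $\Phi_\tau h\le V^\tau$ everywhere.

Let $s\in X$. By (3), almost every successor of $s$ lies in $X$ or has rank below $n$. At successors of the second kind, the induction hypothesis gives $h\le V\le V^\pi/\Theta_{n-1}$. So $h\le V^\pi/\Theta_{n-1}$ at almost every successor. Since rewards are nonnegative,
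$$\Phi_\tau h(s)=\Phi_\pi h(s)\le\Phi_\pi V^\pi(s)/\Theta_{n-1}=V^\pi(s)/\Theta_{n-1}.$$

Thus $\Phi_\tau h\le h$, and Park induction yields $V^\tau\le h$. By (A1) and (4), on $X$ we obtain
$$V^\pi\ \ge\ \Theta_{n-1}V^\tau\ \ge\ \Theta_nV.$$
This completes the induction. Every state has finite rank, so $V^\pi\ge(1-\varepsilon)V$. ∎

### 5.4 Optimal Strategies

We now complete the proof of Theorem 3.2. As in the countable case, the idea is to discard the actions that lose value [Ornstein 1969; Kiefer et al. 2021].

Let the MDP be Borel, and let $O$ be the set of states from which some strategy is optimal. The pairs $(s,\nu)$, where $\nu$ is the law of a run from $s$ under some strategy, form a Borel set [Strauch 1966, §7]. The expected total reward is a Borel function of $\nu$. Hence $O$ is analytic, and so u.m.

Call an action $a$ *safe* at $s\in O$ if
$$r_a(s)+P_aV(s)=V(s)\qquad\text{and}\qquad T_a(s,u)\in O\text{ for almost every }u.$$

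Consider a strategy that is optimal from $s\in O$. Let $G_n\le V(s_n)$ be its expected reward from step $n$ on, given the history so far. Then
$$V(s)=\mathbb E\Big[\sum_{i<n}r_{a_i}(s_i)+G_n\Big]\le\mathbb E\Big[\sum_{i<n}r_{a_i}(s_i)+V(s_n)\Big]=V(s)-\sum_{i<n}\mathbb E\big[(V-r_{a_i}-P_{a_i}V)(s_i)\big].$$
The subtracted terms are nonnegative, so they vanish. Also $G_n=V(s_n)$ almost surely, which implies $s_n\in O$. Thus the strategy almost surely plays only safe actions. In particular, every state of $O$ has a safe action.

Modify the MDP so that, at states of $O$, each unsafe action behaves like the first safe one. The new MDP is tame, and its value $V'$ is at most $V$. On $O$ we have $V'=V$, since the optimal strategies are unaffected. Outside $O$ nothing has changed. Hence $\Phi V'\le V'$, and so $V'=V$.

Apply Section 5.3 to the new MDP. Then replace each unsafe action by the safe action that it imitates. This gives an MD strategy $\pi$ for the original MDP that is safe on $O$ and satisfies $V^\pi\ge\theta V$, where $\theta=1-\varepsilon$. Under CH it is sample-measurable.

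Define $h=(V^\pi-\theta V)/(1-\theta)$ on $O$, and $h=\infty$ elsewhere. For $s\in O$ and $a=\pi(s)$, safety gives
$$V^\pi(s)=r_a(s)+\theta P_aV(s)+(1-\theta)P_ah(s)=\theta V(s)+(1-\theta)\,\Phi_\pi h(s).$$
Thus $\Phi_\pi h\le h$ everywhere, and so $V^\pi\le h$. On $O$, this inequality rearranges to $V^\pi\ge V$. ∎

### 5.5 Nondeterministic Choice of Real Numbers

Control problems often have continuous actions. To model them, add statements $x:\in\psi$, where $\psi\subseteq\mathbb R^{d+1}$ has nonempty sections $\psi_\sigma$, and let
$$\mathsf{awp}[\![x:\in\psi]\!](f)(\sigma)=\sup_{y\in\psi_\sigma}f(\sigma[x\mapsto y]).$$
A determinization replaces such a statement by an assignment $x:=E$ with $E(\sigma)\in\psi_\sigma$ for all $\sigma$.

Call a set *elementary* if it is a countable union of definable sets. Call a function or predicate elementary if its graph is. In a structure as in Example 2.1, this covers terms built from the functions named there and Boolean combinations of inequalities between such terms.

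**Theorem 5.5.** *Let $C$ be a program with real-valued choices. Assume that its guards, expressions, probabilities, and sets $\psi$ are elementary, as is $f\colon\mathbb R^d\to[0,\infty)$. For every $0<\varepsilon<1$, some determinization $C'$ satisfies*
$$\mathsf{wp}[\![C']\!](f)\ge(1-\varepsilon)\cdot\mathsf{awp}[\![C]\!](f)$$
*wherever the right side is finite. Under CH, its guards and expressions can be chosen sample-measurable.*

*Proof.* Enumerate the definable functions $g_a\colon\mathbb R^d\to\mathbb R$. At a statement $x:\in\psi$, let action $a$ assign $g_a(\sigma)$ if this value is allowed. Otherwise, let it assign the first allowed value $g_{a'}(\sigma)$, which exists by (D3).

Elementary functions are Borel and tame, so this defines a Borel tame MDP, with operator $\Phi$ and value $V$. Let $\Psi$ be the corresponding operator with all allowed reals as choices. By Theorem 3.2, it suffices to show $\operatorname{lfp}\Psi=V$.

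Let $\mathcal L$ be the class of functions $h\ge0$ on configurations such that $\{h>q\}$ is elementary for all rational $q$. Equivalently, $h$ is an increasing limit of nonnegative definable functions with finitely many rational values. The class contains the nonnegative elementary functions. It is closed under sums, products, countable suprema, and substitution of elementary expressions.

The class is also closed under integration of one variable over $[0,1]$. Indeed, by o-minimality, the one-dimensional sections of a definable set consist of boundedly many points and intervals with definable endpoints. So their length is a definable function, and monotone convergence extends the claim to $\mathcal L$.

Finally, for $h\in\mathcal L$, the set
$$\Big\{\sigma\ \Big|\ \sup_{y\in\psi_\sigma}h(\ell\,\sigma[x\mapsto y])>q\Big\}$$
is the projection of an elementary set, hence elementary. For each $\sigma$ in it, (D3) provides a witness $y\in\operatorname{cl}(\sigma)$, and some action assigns this $y$.

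Therefore $\Psi h=\Phi h\in\mathcal L$ for all $h\in\mathcal L$. It follows that $V=\sup_n\Psi^n0$ lies in $\mathcal L$ and that $\Psi V=V$. So $V=\operatorname{lfp}\Psi$. ∎

## 6 Case Studies: The Limits of Determinization

Both programs in this section only flip coins, so their semantics involves no integrals. The postexpectation is $1$, and `diverge` is a loop that never ends. A probability written $1/k$ stands for $1/\max(1,k)$.

Both proofs adapt the diagonal argument of Ornstein's uncountable counterexample [1969]. The agent is offered ever smaller risks, each leading to a state where the given strategy is nearly at its worst.

### 6.1 Borel Guards Do Not Suffice

Let `read(k)` abbreviate `k := ⌊1/x⌋; x := 1/x − k`, with $1/0=0$. It consumes one digit of the continued fraction of $x$. Let $C_{\mathrm{cf}}$ be the following program.

```
read(k);
while k > 1 → {
    read(i); read(j);
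    if true → { {diverge} [1/k] {skip} }  □  true → { i := j };
    while i > 0 → { read(k); i := i − 1 }
}
```

This program is tame over the real field, so Theorem 3.1 applies to it.

**Theorem 6.1.** *For every determinization $C'$ of $C_{\mathrm{cf}}$ with Borel guards and every $\delta>0$, some input $\sigma$ satisfies $\mathsf{awp}[\![C_{\mathrm{cf}}]\!](1)(\sigma)=1$ and $\mathsf{wp}[\![C']\!](1)(\sigma)<\delta$.*

*Proof.* Identify irrationals in $(0,1)$ with their digit streams $y\in\mathbb N_{\ge1}^{\mathbb N}$. On a stream with $y_0=1$, the program terminates. Otherwise, the agent has two options:

- *Accept:* survive with probability $1-1/y_0$ and drop $2+y_1$ digits.
- *Decline:* drop $2+y_2$ digits.

The state at the choice is a continuous function of the current stream. So the termination probability $v(y)$ of $C'$ is a Borel function of $y$.

*A space of inputs.* Let $\Lambda$ be the least set of *labels* that contains a symbol $\top$ and every pair $(k,w)$, where $k\ge2$ and $w=(w_n)_{n\ge2}$ is a sequence of nonempty finite words over $\Lambda$. This set is built in $\omega_1$ stages. Give $\Lambda$ the discrete topology. Then $\Omega=\Lambda^{\mathbb N}$ is completely metrizable, so the Baire category theorem applies.

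Let $\Omega_0$ consist of all $z\in\Omega$ with the following property. Whenever $z_p=(k,w)$, both the word $w_k$ and the label $(k+1,w)$ occur in $z$ after position $p$. For each $p$ this condition is open and dense. So $\Omega_0$ is a dense $G_\delta$ set, and it is closed under taking suffixes.

Encode $z\in\Omega_0$ as a stream $y(z)$ with three digits per position. Encode $\top$ by $(1,1,1)$. Encode $(k,w)$ by $(k,\,3m-2,\,3m'-2)$, where $m$ and $m'$ are the distances to the next occurrences of $w_k$ and $(k+1,w)$. The map $z\mapsto y(z)$ is continuous.

At a label $(k,w)$, accepting now moves to a suffix that starts with $w_k$. Declining moves to a suffix that starts with $(k+1,w)$.

Every input $y(z)$ has maximal termination probability $1$, by induction on the stage of $z_0$. Indeed, from $(k,w)$ the agent can decline until $(n,w)$, for any $n\ge k$, and then accept. With probability $1-1/n$, this reaches a label of an earlier stage.

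*The diagonal argument.* The function $\hat v(z)=v(y(z))$ is Borel, so it has the Baire property. Let
$$c=\inf\{q\mid\{\hat v<q\}\text{ is not meager}\}.$$
Then $\hat v\ge c$ on a comeager set. It suffices to show $c=0$.

Suppose $c>0$. For each $n\ge2$, the set $\{(1-1/n)\,\hat v<c\}$ is not meager. It is therefore comeager among the sequences that start with some nonempty word $w_n$.

Preimages of meager sets under the shift are meager. So for comeager many $z\in\Omega_0$, every suffix $z'$ of $z$ satisfies
$$\hat v(z')\ge c,\qquad\text{and}\qquad(1-1/n)\,\hat v(z')<c\ \text{ whenever }z'\text{ starts with }w_n.$$
Choose such a $z$ with $z_0=(2,(w_n)_{n\ge2})$, and run $C'$ on $y(z)$.

If $C'$ always declines, then $\hat v(z)=0$. Otherwise it first accepts at some label $(n,w)$, and $\hat v(z)=(1-1/n)\,\hat v(z')$ for a suffix $z'$ that starts with $w_n$. In both cases $\hat v(z)<c$, a contradiction. ∎

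### 6.2 Smooth Assignments Do Not Suffice

For functions $\kappa,g_0,g_1\colon\mathbb R\to\mathbb R$, let $C_{\mathrm{sm}}$ be the following program with one variable.

```
while κ(x) ≥ 1 → {
    if true → { {diverge} [1/κ(x)] {x := g₀(x)} }  □  true → { x := g₁(x) }
}
```

**Theorem 6.2.** *There are $C^\infty$ functions $\kappa,g_0,g_1$ with the following property. For every determinization $C'$ of $C_{\mathrm{sm}}$, with arbitrary guards, and every $\delta>0$, some input $x$ satisfies $\mathsf{awp}[\![C_{\mathrm{sm}}]\!](1)(x)=1$ and $\mathsf{wp}[\![C']\!](1)(x)<\delta$.*

*Proof.* For $n\ge1$, let $Z_n$ be the space of labeled binary trees $z\colon\{0,1\}^*\to\mathbb N$ with $z(w)\le n+|w|$. It is homeomorphic to $\{0,1\}^{\mathbb N}$. The left and right subtrees $z^0,z^1$ of a tree $z\in Z_n$ lie in $Z_{n+1}$.

*The functions.* We construct continuous injections $e_n\colon Z_n\to[2n,2n+1]$ such that, for $z\ne z'$ and $i\in\{0,1\}$,
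$$|e_{n+1}(z^i)-e_{n+1}(z'^{\,i})|\le2\exp\big(-1/|e_n(z)-e_n(z')|\big).\tag{5}$$
Choose $e_1$ arbitrarily. Given $e_n$, identify $Z_{n+1}$ with $\{0,1\}^{\mathbb N}$. By compactness, for each $j$ there is $\eta_j>0$ such that $|e_n(z)-e_n(z')|\ge\eta_j$ whenever $z^i$ and $z'^{\,i}$ differ in coordinate $j$ for some $i$.

Choose positive weights with $\omega_0\le1/2$, $\omega_{j+1}\le\omega_j/3$, and $\omega_j\le\exp(-1/\eta_j)$. Then $e_{n+1}(y)=2n+2+\sum_jy_j\omega_j$ is injective and satisfies (5).

On the closed set $\bigcup_ne_n(Z_n)$, put $g_i(e_n(z))=e_{n+1}(z^i)$, and let $\kappa(e_n(z))$ be the root label of $z$. The function $\kappa$ is locally constant. By (5), the increments of $g_i$ are $o(|x-x'|^p)$ for every $p$, uniformly on compact sets. Whitney's extension theorem [1934], with all derivatives prescribed to be zero, extends the three functions to $C^\infty$ functions on $\mathbb R$.

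*The diagonal argument.* Call $z\in Z_n$ *winning* if the maximal termination probability from $e_n(z)$ is $1$. Trees with root label $0$ are winning. Let $v_n(z)$ be the termination probability of $C'$ from $e_n(z)$, and let $c_n$ be its infimum over the winning $z\in Z_n$. Suppose that $c_n\ge\delta$ for all $n$.

For each $k\ge2$, infinitely many $m$ satisfy $(1-1/k)\,c_{m+1}<c_m$, since otherwise $c_m$ would be unbounded. So we can choose $m_2<m_3<\cdots$ with $m_k\ge k$, and winning trees $y_k\in Z_{m_k+1}$ with
$$(1-1/k)\,v_{m_k+1}(y_k)<c_{m_k}.$$

Define trees $z_m\in Z_m$ for $m\ge1$ as follows. The right subtree of $z_m$ is $z_{m+1}$. If $m=m_k$, the root label is $k$ and the left subtree is $y_k$. For all other $m$, the root label is $1$ and the left subtree is arbitrary.

Every $z_m$ is winning, because the agent can take the second branch until $z_{m_k}$ for arbitrarily large $k$. Hence $v_1(z_1)>0$, and so $C'$ must take the first branch at some $z_{m_k}$. But then
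$$v_{m_k}(z_{m_k})=(1-1/k)\,v_{m_k+1}(y_k)<c_{m_k},$$
which contradicts the definition of $c_{m_k}$. ∎

## 7 Related Work

***Memoryless Strategies in Infinite MDPs.*** Ornstein [1969] proved the countable theorem and showed that it fails on general uncountable spaces. Whether it survives under measurability assumptions was still open in Dubins and Sudderth [1979]. Blackwell and Ramakrishnan [1988] answered this in the negative.

The closest positive results are of two kinds. Guarantees for almost every initial state go back to Sudderth [1969] and Frid [1970]; see also Dubins et al. [2002], and Orkin [1974] for optimal strategies. Guarantees for every state are known when the transition laws are absolutely continuous with respect to a fixed measure [Dubins and Sudderth 1979; Schäl and Sudderth 1987]. These results give measurable strategies in ZFC, and ours does not subsume them. Theorem 3.2 gives a guarantee for every state *without* a dominating measure, which is the case that programs require.

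For countable spaces, Kiefer et al. [2021] extend Ornstein's construction to tail objectives. They also show that two-player reachability games with finite action sets can require one bit of memory [Kiefer et al. 2022].

***Strategy Synthesis for Programs.*** Determinizations as strategies are due to Batz et al. [2024], who construct them from loop invariants. Verscht et al. [2026] extend this to several objectives. Both works use countable state spaces. Batz et al. [2025] develop deductive verification for continuous sampling, in a language without nondeterministic choice.

***Randomness and Dimension.*** Definition 4.2 uses tests that are uniform in the parameter, in the spirit of Miyabe and Rute [2013]. Rule (R2) follows van Lambalgen [1990]. Lemma 4.1 belongs to the model theory of canonical bases, and its use in Lemma 4.7 parallels the double Markov lemma of information theory [Csiszár and Körner 2011]. We are not aware of an earlier form of Theorem 4.6, or of an earlier use of these tools to bound the memory of strategies.

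## 8 Conclusion & Future Work

For the existence of near-optimal determinizations, countability of the state space can be replaced by a condition on arithmetic. This holds with lower integrals in ZFC, and with ordinary integrals under CH. The condition covers piecewise analytic assignments and cannot be relaxed to smooth ones. Over the reals, however, existence does not imply expressibility: by Theorem 6.1, every synthesis method that outputs Borel guards is incomplete, even approximately.

Two questions remain. The first is whether sample-measurable guards always exist in ZFC. The second is which syntactic classes of programs admit Borel or semialgebraic guards.

## References

- K. Batz, T. J. Biskup, J.-P. Katoen, and T. Winkler. 2024. Programmatic strategy synthesis: Resolving nondeterminism in probabilistic programs. *Proc. ACM Program. Lang.* 8 (POPL), Article 93. arXiv:2311.06889.
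- K. Batz, J.-P. Katoen, F. Randone, and T. Winkler. 2025. Foundations for deductive verification of continuous probabilistic programs: From Lebesgue to Riemann and back. *OOPSLA*. arXiv:2502.19388.
- D. P. Bertsekas and S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.
- D. Blackwell. 1967. Positive dynamic programming. *Proc. Fifth Berkeley Symp.* 1, 415–418.
- D. Blackwell and S. Ramakrishnan. 1988. Stationary plans need not be uniformly adequate for leavable, Borel gambling problems. *Proc. Amer. Math. Soc.* 102, 1024–1027.
- I. Csiszár and J. Körner. 2011. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press.
- J. Denef and L. van den Dries. 1988. p-adic and real subanalytic sets. *Ann. of Math.* 128, 79–138.
- L. van den Dries. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.
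- L. E. Dubins, A. P. Maitra, and W. D. Sudderth. 2002. Invariant gambling problems and Markov decision processes. In *Handbook of Markov Decision Processes*, Ch. 13. Kluwer.
- L. E. Dubins and W. D. Sudderth. 1979. On stationary strategies for absolutely continuous houses. *Ann. Probab.* 7, 461–476.
- E. B. Frid. 1970. On a problem of D. Blackwell from the theory of dynamic programming. *Theory Probab. Appl.* 15, 719–722.
- S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke. 2021. Transience in countable MDPs. *CONCUR*. arXiv:2012.13739.
- S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke. 2022. Strategy complexity of reachability in countable stochastic 2-player games. arXiv:2203.12024.
- M. van Lambalgen. 1990. The axiomatization of randomness. *J. Symbolic Logic* 55, 1143–1167.
- A. McIver and C. Morgan. 2005. *Abstraction, Refinement and Proof for Probabilistic Systems*. Springer.
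- K. Miyabe and J. Rute. 2013. Van Lambalgen's theorem for uniformly relative Schnorr and computable randomness. arXiv:1209.5478.
- M. Orkin. 1974. On stationary policies—the general case. *Ann. Statist.* 2, 219–222.
- D. Ornstein. 1969. On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* 20, 563–569.
- A. Pillay. 1988. On groups and fields definable in o-minimal structures. *J. Pure Appl. Algebra* 53, 239–255.
- M. Schäl and W. Sudderth. 1987. Stationary policies and Markov policies in Borel dynamic programming. *Probab. Theory Related Fields* 74, 91–111.
- R. E. Strauch. 1966. Negative dynamic programming. *Ann. Math. Statist.* 37, 871–890.
- W. D. Sudderth. 1969. On the existence of good stationary strategies. *Trans. Amer. Math. Soc.* 135, 399–414.
- L. Verscht, H. Mertens, K. Batz, S. Junges, B. L. Kaminski, and J.-P. Katoen. 2026. Multiobjective preexpectation reasoning for probabilistic programs. arXiv:2608.13268.
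- H. Whitney. 1934. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 63–89.

## A Omitted Proofs

### A.1 Proof of Lemma 5.1

Choose $\delta_n\in(0,1)$ with $\prod_n(1-\delta_n)\ge\theta$. Fix $b$, and let $m=(1+V)^{-1}\mu_b$. This measure has the same null sets as $\mu_b$, and $V$ is $m$-integrable.

We freeze the action on increasing sets $\emptyset=F_0\subseteq F_1\subseteq\cdots$. Let $\Phi_n$ be the operator $\Phi$ with only the frozen action allowed on $F_n$, and let $V_n=\operatorname{lfp}\Phi_n\le V$. Stage $n$ has three steps.

*Finding a strategy.* For $0<\gamma<1$, let $U=\operatorname{lfp}(\gamma^2\Phi_n)$. By induction, $\gamma^{2j}\Phi_n^j0\le U\le V_n$ for all $j$. So $U\to V_n$ pointwise as $\gamma\to1$.

Let $\tau(s)$ be the first allowed action $a$ with $U(s)\le\gamma\,(r_a+P_aU)(s)$. It exists because $U=\gamma^2\Phi_nU$ is finite. Iterating this inequality and using $P_aV\le V$ gives $U\le V^\tau+\gamma^jV$ for all $j$. Hence $U\le V^\tau\le V_n$.

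By dominated convergence, there is a least integer $j\ge2$ such that the strategy $\tau$ for $\gamma=1-1/j$ satisfies
$$\int(V_n-V^\tau)\,dm\le\delta_n^2.$$

*Freezing it.* Let $G=\{V^\tau\ge(1-\delta_n)V_n\}$. Freeze the actions of $\tau$ on $G$, and put $F_{n+1}=F_n\cup G$. This agrees with the earlier stages, because $\tau$ uses only allowed actions. We have $V_{n+1}\ge V^\tau$.

Consider $h=\min(V_n,\ V_{n+1}/(1-\delta_n))$. On $G$ we have $h=V_n$, and outside $G$ the operators $\Phi_n$ and $\Phi_{n+1}$ agree. So $\Phi_nh\le h$. Park induction gives
$$V_{n+1}\ge(1-\delta_n)V_n.$$
Consequently, $V_n\ge\theta V$ at all stages.

*The reward that is secured.* Let $\xi$ be the first time at which the run under $\tau$ is outside $G$. Let $H_n(s)$ be the expected reward collected before time $\xi$, starting from $s$. By the Markov property and the inequality $\Phi_\tau V_n\le V_n$,
$$V^\tau=H_n+\mathbb E[V^\tau(s_\xi);\,\xi<\infty],\qquad V_n\ge H_n+\mathbb E[V_n(s_\xi);\,\xi<\infty].$$
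Outside $G$ we have $V_n-V^\tau\ge\delta_nV^\tau$. Subtracting the two relations therefore gives $V_n-V^\tau\ge\delta_n(V^\tau-H_n)$ everywhere. Hence
$$\int(V_n-H_n)\,dm\le(1+1/\delta_n)\,\delta_n^2\le2\delta_n.$$

After all stages, let $\tau_b$ play the frozen action on $\bigcup_nF_n$ and the first action elsewhere. On the set $G$ of stage $n$, it agrees with the strategy $\tau$ of that stage. So $V^{\tau_b}\ge H_n$ for every $n$, and
$$\int(\theta V-V^{\tau_b})^+\,dm\le\int(V_n-H_n)\,dm\le2\delta_n\longrightarrow0.$$
Thus $V^{\tau_b}\ge\theta V$ holds $\mu_b$-almost everywhere.

Every least fixed point above is the limit of its iterates from $0$, and every choice takes the first suitable element of a countable list. All objects are therefore built from u.m. functions of $(b,s)$ by countable operations and by integration over uniform or Gaussian samples. They are jointly u.m. in $(b,s)$, as required. ∎
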